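# On the Global Convergence of Training Data Re-uploading Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares training of data re-uploading circuits, which alternate trainable unitaries with rotations that encode a scalar input. For any number of qubits, any depth, any distinct training inputs and almost all labels, we prove that every second-order stationary point of the loss is a global minimum. Consequently, gradient descent with random initialization and a constant step size converges to a global minimum with probability one, at an eventually linear rate. Earlier guarantees for such models require over-parameterization, a small target, or a Jacobian that is assumed to remain non-degenerate. We need none of these conditions. We also show that some labels must be excluded: on a realizable target, a one-qubit circuit of depth two has a spurious local minimum that traps gradient descent with positive probability.

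## 1 Introduction

Data re-uploading (Pérez-Salinas et al., 2020) is a standard way to make a quantum circuit compute nonlinear functions of classical data. For a scalar input, its expressive power is well understood. A circuit with $L$ encoding gates outputs a bounded trigonometric polynomial of degree at most $L$ (Schuld et al., 2021), and one qubit already gives universal approximation (Yu et al., 2022). Much less is known about whether training finds the best function in this class.

The general theory of quantum neural networks is pessimistic. Training is NP-hard (Bittel & Kliesch, 2021), and under-parameterized circuits can have many poor local minima (You & Wu, 2021; Anschuetz & Kiani, 2022). Positive results mostly concern over-parameterized circuits (Larocca et al., 2023; You et al., 2023).

Results specific to re-uploading circuits are local or conditional. For the restricted gates of symmetric quantum signal processing, Wang et al. (2022) proved convergence from a special initial point when the target has sup norm $O(1/L)$. Jing et al. (2026) proved convergence to zero loss assuming a lower bound on the Jacobian along the trajectory. Poppel et al. (2026) analyzed the conditioning of one-qubit circuits, and report experiments in which gradient descent from Haar-random gates never reached the optimum within the iteration budget. To our knowledge, it has remained open whether re-uploading circuits have true traps when the sample is large relative to the depth.

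We answer this question for scalar inputs and unrestricted trainable gates. Our contributions are as follows.

- For all labels outside a set of lower dimension, every critical point is a global minimum or a strict saddle. No relation is required between the depth, the sample size and the number of qubits, and the labels need not be realizable.
- For almost all labels, randomly initialized gradient descent converges to a global minimum almost surely. The admissible step size is explicit and independent of the number of qubits.
- The exceptional labels cannot be removed from either statement. However, an arbitrarily small random smoothing of the labels avoids them.

### 1.1 Additional related work

Rabitz et al. (2004) argued that quantum control landscapes have no traps. That argument requires the derivative of the control-to-unitary map to be surjective. The assumption has been removed in special cases, such as a single Landau–Zener system (Pechen & Il'in, 2012). In our problem surjectivity fails in two ways, and both must be analyzed.

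First, the output amplitudes may have common zeros. We treat this with test directions that Legat et al. (2023) used for unconstrained univariate sums of squares. Second, encoding gates may cancel or act trivially. Our main new step, Lemma A.3, shows that at a second-order stationary point such a gate forces the residual to be orthogonal to one more frequency than the circuit uses.

We also borrow layer stripping from quantum signal processing (Haah, 2019), motion along fibers of the parameterization from deep linear networks (Laurent & von Brecht, 2018), and dimension counting for generic objectives from Boumal et al. (2016).

### 1.2 Notation

Let $z=e^{\mathrm ix}$. We write $\mathcal T_\ell$ for the real trigonometric polynomials of degree at most $\ell$, and $\hat f(s)$ for the coefficient of $z^s$ in $f$. For a signed measure $\rho$, put $\rho(f)=\int f\,d\rho$. A functional *annihilates* a space if it vanishes on it. For an orthogonal projector $P$, put $P^\perp=I-P$.

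## 2 Problem Setup

**Model.** Let $d\ge2$ be the dimension of the register. The parameter is $\theta=(V_0,\dots,V_L)\in U(d)^{L+1}$, and
$$\psi_\theta(x)=V_Le^{\mathrm ixQ_L}V_{L-1}\cdots V_1e^{\mathrm ixQ_1}V_0e_1,\qquad f_\theta(x)=\psi_\theta(x)^*O\,\psi_\theta(x).$$
Each $Q_j\ne0,I$ is a fixed orthogonal projector. Up to a global phase, this covers the rotation $e^{-\mathrm ix\sigma/2}$ for any Pauli string $\sigma\neq I$. The observable is any two-outcome measurement: $O=O^*$, $O^2=I$ and $O\ne\pm I$.

**Loss Function.** Given inputs $x_1,\dots,x_n$ that are distinct modulo $2\pi$ and labels $y\in[-1,1]^n$, let
$$\mathcal L(\theta)=\frac12\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
A point is *second-order stationary* if its gradient is zero and its Hessian is positive semidefinite.

**Algorithm.** We use Riemannian gradient descent (GD). For a tuple $B$ of skew-Hermitian matrices, write $\theta e^B=(V_je^{B_j})_j$. The gradient is the skew-Hermitian tuple defined by $\langle\nabla\mathcal L(\theta),B\rangle=\frac{d}{dt}\mathcal L(\theta e^{tB})|_{t=0}$, with the real Frobenius inner product. GD draws $\theta^{(0)}$ from the Haar measure and iterates
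$$\theta^{(t+1)}=\theta^{(t)}e^{-\eta\nabla\mathcal L(\theta^{(t)})}.$$

## 3 Main Theory

Every $f_\theta$ belongs to the convex set $\mathcal K_L=\{f\in\mathcal T_L:\|f\|_\infty\le1\}$. Hence no circuit has loss below
$$\mathcal L^*=\min_{f\in\mathcal K_L}\frac12\sum_{i=1}^n\big(f(x_i)-y_i\big)^2 .$$
We show that training attains this value.

### 3.1 Landscape of the training loss

**Theorem 3.1.** *There is a semialgebraic set $\mathcal E\subset\mathbb R^n$ of dimension at most $n-1$, depending only on $L$ and the inputs, with the following property. If $y\in(-1,1)^n\setminus\mathcal E$, then every second-order stationary point $\theta$ satisfies $\mathcal L(\theta)=\mathcal L^*$.*

**Remark 3.2.** After its symmetries are removed, a one-qubit circuit has $2L+1=\dim\mathcal T_L$ parameters. The theorem therefore covers a model with no spare parameters, trained on arbitrarily many examples.

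### 3.2 Convergence guarantee of gradient descent

**Theorem 3.3.** *For Lebesgue-almost every $y\in[-1,1]^n$ and every step size $0<\eta<1/(12n(L+1))$, the following holds with probability one. The iterates of GD converge, and*
$$\mathcal L(\theta^{(t)})-\mathcal L^*\le C(1-c)^t\qquad\text{for all }t,$$
*where $C<\infty$ and $c\in(0,1)$ may depend on the instance and the run.*

Arbitrary labels, including binary ones, can be handled by smoothing.

**Corollary 3.4.** *Let $y\in[-1,1]^n$ and $\epsilon\in(0,1)$. Run GD as above on the labels $(1-\epsilon)y+\epsilon u$, where $u$ is uniform on $(-1,1)^n$. With probability one, it converges to a point whose loss on the original labels is at most $\mathcal L^*+4n\epsilon$.*

**Remark 3.5.** We do not bound $C$ or $c$, and we make no polynomial-time claim. The theorem rules out permanent trapping. It is compatible with the slow progress observed by Poppel et al. (2026).

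## 4 Discussion on the Exceptional Labels

The proof of Theorem 3.1 shows that a circuit with canceling gates can still respond to the next frequency of the residual. If that frequency is absent, training can stop early.

**Proposition 4.1.** *Let $d=L=2$, $Q_1=Q_2=\operatorname{diag}(0,1)$ and $O=\operatorname{diag}(1,-1)$. Let $n\ge5$, $x_i=2\pi i/n$ and $y_i=\kappa\cos2x_i$ with $0<\kappa<1$. Then zero loss is attainable, but there is a local minimum with loss $n\kappa^2/4$. For every step size in Theorem 3.3, with positive probability the loss of GD never falls below $n\kappa^2/4$.*

Thus neither theorem extends to all labels, even to all realizable ones.

## 5 Conclusion

For generic labels, data re-uploading circuits of every depth and register size have no spurious second-order stationary points, and randomly initialized GD trains them to global optimality. Special labels can create traps. The analysis uses a scalar input and unrestricted trainable gates. Vector inputs, restricted gate sets and bounds on the training time remain open.

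## A Proof of Main Theorems

We first fix coordinates and state four lemmas, which are proved in Appendix B.

Let $\mathcal H_N$ be the space of complex binary forms of degree $N$, evaluated at $(\cos\frac x2,\sin\frac x2)$. Conjugation and real parts are taken coefficientwise. Equivalently, $\mathcal H_N$ consists of $z^{-N/2}$ times the polynomials in $z$ of degree at most $N$. A nonzero form has $N$ zeros on the Riemann sphere, and its *real* zeros are those with $|z|=1$. The real forms in $\mathcal H_{2\ell}$ are exactly $\mathcal T_\ell$.

For a nonzero real form $g$ of degree at most $2\ell$, let $\langle g\rangle_\ell$ be the space of its multiples in $\mathcal T_\ell$. This space has dimension $2\ell+1-\deg g$. For a nonzero vector $\Phi$ of forms, let $\gcd\Phi$ be the greatest common divisor of the real and imaginary parts of its entries.

**Lemma A.1.** *If $0\ne\Phi\in\mathcal H_N^a$, then $\{\operatorname{Re}\Phi^*\xi:\xi\in\mathcal H_N^a\}=\langle\gcd\Phi\rangle_N$.*

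Put $W_j=V_L\cdots V_j$, $P_j=W_jQ_jW_j^*$ and $\psi_0=W_0e_1$, and define
$$D_j=zP_j+P_j^\perp,\qquad \psi_j=D_j\psi_{j-1}.$$
Then $\psi_\theta=\psi_L$. The map $\theta\mapsto(\psi_0,P_1,\dots,P_L)$ is a submersion onto a product of a sphere and Grassmannians, so we may test stationarity in these coordinates. The *window* $[\alpha,\beta]$ of a vector Laurent polynomial runs from its lowest exponent to its highest, and its *width* is $\beta-\alpha$.

**Lemma A.2.** *Let $\psi_j(t)$ be a smooth curve through $\psi_j$ of vector Laurent polynomials with a constant window and unit norm on $|z|=1$. For small $t$, it is produced by a smooth curve of parameters through $(\psi_0,P_1,\dots,P_j)$.*

For a function $f$, we identify the residual $r_i=f(x_i)-y_i$ with the measure $r=\sum_ir_i\delta_{x_i}$. The next lemma handles circuits that do not use their full depth.

**Lemma A.3.** *Let $\theta$ be second-order stationary, with $f=f_\theta\not\equiv\pm1$. Suppose that the width of $\psi_L$ and the degree of $f$ both equal $\ell<L$. Let $\rho$ be a signed measure that annihilates $\mathcal T_\ell$, with $r-\rho$ supported on $\{|f|=1\}$. Then $\rho$ annihilates $\mathcal T_{\ell+1}$.*

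For $f\in\mathcal K_L\setminus\{\pm1\}$ of degree $k$, let $m_1,m_2,\dots$ be the multiplicities of the zeros of $1-f^2$ in $\mathbb C\setminus\{0\}$, and set
$$\Delta(f)=2k+1-\sum_a(m_a-1).$$
Let $\mathcal E$ be the set of labels for which there exist such an $f$, an integer $\ell\in[k,L]$, and a real divisor $g$ of $1-f^2\in\mathcal H_{4\ell}$ with $\deg g\le2\ell$, satisfying:

- (i) $r$ annihilates $\langle g\rangle_\ell$;
- (ii) $r_i\,g(x_i)\ne0$ for some $i$;
- (iii) $\dim\langle g\rangle_\ell>\Delta(f)$.

**Lemma A.4.** *Conditions (i) and (ii) imply that evaluation at the inputs is injective on $\langle g\rangle_\ell$. The set $\mathcal E$ is semialgebraic and has dimension at most $n-1$.*

### A.1 Proof of Theorem 3.1

Let $y\in(-1,1)^n\setminus\mathcal E$, let $\theta$ be second-order stationary, and write $f=f_\theta$. We may assume $r\ne0$, since otherwise the loss is zero.

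**Step 1: optimality conditions.** Let $\psi_L$ have window $[\alpha,\beta]$ and width $\ell$. Split $\Psi=z^{-(\alpha+\beta)/2}\psi_L\in\mathcal H_\ell^d$ into blocks $(\Psi_+,\Psi_-)$ along the eigenspaces of $O$. Then
$$p_\pm:=\Psi_\pm^*\Psi_\pm=(1\pm f)/2 .$$
As a form of degree $2\ell$, $\Psi^*\Psi=1$ can vanish only at $z=0,\infty$. The vector $\Psi$ is nonzero at both points, so $\gcd\Psi=1$. By Lemma A.1, the constraint $\Phi^*\Phi=1$ is regular at $\Psi$. It therefore defines a manifold $\mathcal M$ near $\Psi$, with tangent space $\{\xi:\operatorname{Re}\Psi^*\xi=0\}$.

By Lemma A.2, $\Psi$ is second-order stationary on $\mathcal M$. Hence there is a Lagrange multiplier $\nu\in\mathcal T_\ell^*$ such that the functionals $\lambda_\pm=\pm r-\nu$ satisfy
$$\lambda_\pm(\operatorname{Re}\Psi_\pm^*\xi_\pm)=0\qquad\text{for all }\xi\in\mathcal H_\ell^d.\tag{1}$$
Along a curve in $\mathcal M$ with velocity $\xi$, we have $\ddot p_++\ddot p_-=0$. Together with (1), this gives
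$$0\le\ddot{\mathcal L}=\sum_i\dot f(x_i)^2+r(\ddot f)=\sum_i\dot f(x_i)^2+2\lambda_+(\xi_+^*\xi_+)+2\lambda_-(\xi_-^*\xi_-).\tag{2}$$

For a nonzero block, write $\Psi_\pm=g_\pm q_\pm$ with $g_\pm=\gcd\Psi_\pm$. For every real form $h$ of the same degree as $g_\pm$, the direction
$$\xi_\pm=\mathrm i\,h\,q_\pm,\qquad\xi_\mp=0\tag{3}$$
is tangent to $\mathcal M$ and has $\dot f\equiv0$.

**Step 2: $r$ is not supported on $\{|f|=1\}$.** Suppose that it is, and pick $i$ with $r_i\ne0$. One block of $\Psi$ vanishes at $x_i$. That block has a tangent direction $\xi$ with $\dot f\equiv0$ and $\xi(x_i)\ne0$. Indeed, if the block is identically zero, every direction in it is tangent and has $\dot f\equiv0$. Otherwise we use (3), since $q_\pm$ has no real zero.

The labels lie in $(-1,1)$, so every nonzero $r_j$ has the sign of $f(x_j)=\pm1$. Since $|f|\le1$ along the curve, $r_j\ddot f(x_j)\le0$ for all $j$. The inequality is strict for $j=i$, because $|\ddot f(x_i)|=4\|\xi(x_i)\|^2$. This contradicts (2).

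In particular $f\not\equiv\pm1$, and both blocks are nonzero. The forms $g_+$ and $g_-$ are coprime because $\gcd\Psi=1$. Put $g=g_+g_-$. By (1) and Lemma A.1, $\lambda_\pm$ annihilates $\langle g_\pm\rangle_\ell$. Since $2r=\lambda_+-\lambda_-$ on $\mathcal T_\ell$, condition (i) holds. Since $g_\pm^2$ divides $p_\pm$, we have $|f|=1$ at the real zeros of $g$, so (ii) holds too.

**Step 3: genericity.** Let $k=\deg f\le\ell$. Each $p_\pm\in\mathcal H_{2\ell}$ vanishes to order $\ell-k$ at $0$ and at $\infty$. Each of these two points is a zero of at most one of $g_\pm$. Therefore
$$\deg g\le\ell-k+\sum_a\lfloor m_a/2\rfloor,$$
and so
$$\dim\langle g\rangle_\ell-\Delta(f)\ge(\ell-k)+\sum_a\big(\lceil m_a/2\rceil-1\big)\ge0 .$$
As $y\notin\mathcal E$, condition (iii) fails. We conclude that
$$k=\ell,\qquad m_a\le2\ \text{ for all }a,\qquad\dim\langle g\rangle_\ell=\Delta(f).\tag{4}$$

**Step 4: the multipliers are positive.** Write $p_\pm=g_\pm^2w_\pm$ with $w_\pm=q_\pm^*q_\pm$. By (4), the zeros of $g_\pm$ are simple and are not zeros of $w_\pm$. Thus $\lambda_\pm$ is a combination of evaluations at these zeros $\zeta$, with weights $c_\zeta$. Here we represent real zeros by real unit vectors and conjugate zeros by conjugate vectors, so conjugate zeros have conjugate weights. Substituting (3) in (2) gives
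$$\sum_\zeta c_\zeta\,w_\pm(\zeta)\,h(\zeta)^2\ge0 .$$
The real form $h$ can take any conjugate-symmetric values at the zeros. Hence $c_\zeta=0$ at non-real zeros. At real zeros $w_\pm(\zeta)>0$, so $c_\zeta\ge0$.

If some weight were zero, we could delete the corresponding real linear or quadratic factor from $g$. Conditions (i) and (ii) would still hold, and (4) would give (iii), contradicting $y\notin\mathcal E$. So all zeros of $g_\pm$ are real, and $\lambda_\pm$ agrees on $\mathcal T_\ell$ with a measure $\mu_\pm$ that is supported on these zeros and gives each one positive mass. Note that $f=\mp1$ on the support of $\mu_\pm$.

**Step 5: conclusion.** The measure $\rho=r-(\mu_+-\mu_-)/2$ annihilates $\mathcal T_\ell$. If $\ell<L$, it annihilates $\mathcal T_{\ell+1}$ by Lemma A.3. Then $r$ annihilates $\langle g\rangle_{\ell+1}$, which has dimension $\Delta(f)+2$. This again contradicts $y\notin\mathcal E$, so $\ell=L$.

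For every $F\in\mathcal K_L$ we now have
$$2r(F-f)=\mu_+(F+1)+\mu_-(1-F)\ge0 .$$
By convexity, $f$ minimizes the square loss over $\mathcal K_L$. ∎

### A.2 Proof of Theorem 3.3

Take $y\in(-1,1)^n\setminus\mathcal E$ to be a regular value of $\theta\mapsto(f_\theta(x_i))_i$. By Sard's theorem, almost every $y$ qualifies.

**Convergence.** Along $\theta e^{sB}e^{tB'}$, the product rule and unitarity give
$$|\partial_sf|\le2\sqrt{L+1}\,\|B\|,\qquad|\partial_s\partial_tf|\le4(L+1)\|B\|\|B'\|,$$
and the analogous bound for $\partial_tf$. Thus $|\partial_s\partial_t\mathcal L|\le M\|B\|\|B'\|$ with $M=12n(L+1)$. Since $\eta M<1$,
$$\mathcal L(\theta^{(t+1)})\le\mathcal L(\theta^{(t)})-\tfrac\eta2\|\nabla\mathcal L(\theta^{(t)})\|^2.\tag{5}$$

We now use the standard argument of Absil et al. (2005). By compactness the iterates have an accumulation point $\bar\theta$, which is critical by (5). Put $E_t=\mathcal L(\theta^{(t)})-\mathcal L(\bar\theta)\ge0$. The loss is analytic, so near $\bar\theta$ it satisfies the Łojasiewicz inequality $\|\nabla\mathcal L\|\ge c_0|\mathcal L-\mathcal L(\bar\theta)|^{1-b}$ for some $c_0>0$ and $b\in(0,1)$. With (5), whenever $\theta^{(t)}$ is near $\bar\theta$,
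$$\operatorname{dist}(\theta^{(t)},\theta^{(t+1)})\le\frac{2}{c_0b}\big(E_t^b-E_{t+1}^b\big).\tag{6}$$
Summing (6) shows that $\theta^{(t)}\to\bar\theta$.

**Avoiding saddles.** In the left trivialization, the differential of the GD map is an isometry plus an operator of norm at most $\eta M<1$. This uses that the differential of the exponential map of $U(d)$ has norm at most one. So the GD map is a local diffeomorphism.

For a $C^1$ local diffeomorphism of a manifold, the initial points that converge to a fixed point having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2). At a critical point the differential is $I-\eta\nabla^2\mathcal L$. Hence $\bar\theta$ is almost surely second-order stationary, and $\mathcal L(\bar\theta)=\mathcal L^*$ by Theorem 3.1.

**Rate.** By (5), it suffices to show that near $\bar\theta$,
$$\|\nabla\mathcal L\|^2\ge c_1(\mathcal L-\mathcal L^*)\quad\text{for some }c_1>0.\tag{7}$$
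If $r=0$, this holds because $y$ is a regular value.

Otherwise Section A.1 applies and $\ell=L$. Nearby parameters also have window $[0,L]$, so $\theta\mapsto\Psi\in\mathcal M$ is a submersion by Lemma A.2. It is therefore enough to prove (7) on $\mathcal M$. By Lemma A.1,
$$\mathcal N=\{(g_+\tilde q_+,\,g_-\tilde q_-):\tilde q_\pm^*\tilde q_\pm=w_\pm\}$$
is a manifold of minimizers near $\Psi$. Its tangent vectors are $(g_+\omega_+,g_-\omega_-)$ with $\operatorname{Re}q_\pm^*\omega_\pm=0$.

Suppose that (2) vanishes for a tangent direction $\xi$. By Step 4, $\xi_\pm$ vanishes at every zero of $g_\pm$, so $\xi_\pm=g_\pm\omega_\pm$. Also, $\dot f=\pm4\operatorname{Re}\Psi_\pm^*\xi_\pm$ lies in $\langle g\rangle_L$ and vanishes at the inputs. By Lemma A.4 it is zero, so $\xi$ is tangent to $\mathcal N$. The Hessian is thus positive definite normal to $\mathcal N$, and Taylor expansion in the normal directions gives (7). ∎

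### A.3 Proof of Corollary 3.4

The smoothed labels $\tilde y$ have a density, so Theorem 3.3 applies almost surely. For $f,F\in\mathcal K_L$, replacing $\tilde y$ by $y$ changes the difference of their losses by $\sum_i(\tilde y_i-y_i)(f-F)(x_i)$. This is at most $4n\epsilon$. ∎

### A.4 Proof of Proposition 4.1

Up to a global phase, write
$$V_0e_1=\begin{pmatrix}a\\b\end{pmatrix},\qquad V_1=\begin{pmatrix}\sigma&-\bar\tau\\\tau&\bar\sigma\end{pmatrix},\qquad V_2^*OV_2=\begin{pmatrix}o&w\\\bar w&-o\end{pmatrix}.$$
The state before $V_2$ is $(\sigma a-\bar\tau bz,\ \tau az+\bar\sigma bz^2)$. Expanding gives
$$\hat f(1)=\bar\sigma\big(w\tau(|a|^2-|b|^2)-2o\bar\tau\bar ab\big),\qquad\hat f(2)=w\bar\sigma^2\bar ab .$$
Taking $\sigma=w=1$ and real $a,b$ with $ab=\kappa/2$ gives $f=\kappa\cos2x$, which has zero loss.

Now let $\bar\theta$ have $\sigma=b=o=0$. Then $f\equiv0$ and the loss is $n\kappa^2/4$. Near $\bar\theta$ we have $|\hat f(1)|\ge|\sigma|/2$ and $|\hat f(2)|\le|\sigma|^2/4$. Parseval's identity on the grid yields
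$$\mathcal L(\theta)-\mathcal L(\bar\theta)\ge n\big(|\hat f(1)|^2-|\hat f(2)|\big)\ge0 .$$
So $\bar\theta$ is a local minimum. Inequality (6) applies in a small neighborhood of it, where $E_t,E_{t+1}\ge0$. Summing (6) shows that GD started close enough to $\bar\theta$ never leaves this neighborhood. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

This is Sylvester's classical argument. The left side consists of all combinations of the real and imaginary parts of the entries of $\Phi$, with real forms of degree $N$ as coefficients. Dividing those parts by $\gcd\Phi$ leaves real forms of some degree $N'\le N$ with no common zero.

The case $N'=0$ is immediate. Otherwise two real linear combinations $A,B$ of them are coprime. On pairs of real forms of degree $N$, the map $(U,V)\mapsto AU+BV$ has kernel $\{(BW,-AW)\}$, of dimension $N-N'+1$. Its image has dimension $N+N'+1$, so it contains every real form of degree $N+N'$. ∎

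### B.2 Proof of Lemma A.2

Let $\psi_j$ have window $[\alpha,\beta]$, lowest coefficient $u$ and highest coefficient $v$. If $\alpha<\beta$, the identity $\psi_j^*\psi_j=1$ gives $u^*v=0$. If $\alpha=\beta$, then $u=v$. For any projector $P$, the window of $(z^{-1}P+P^\perp)\psi_j$ is
$$\big[\,\alpha-\mathbf 1\{Pu\ne0\},\ \ \beta-\mathbf 1\{P^\perp v=0\}\,\big].\tag{8}$$
Indeed, the coefficient at $\alpha-1$ is $Pu$. If it vanishes, the coefficient at $\alpha$ has $P^\perp$-component $u\ne0$. The upper end is treated in the same way.

We use induction on $j$, the case $j=0$ being trivial. Choose smooth unitaries $W(t)$ with $W(0)=I$ that send $u,v$ to multiples of $u(t),v(t)$. Put $P_j(t)=W(t)P_jW(t)^*$. By (8), the curve $\psi_{j-1}(t)=D_j(t)^{-1}\psi_j(t)$ has a constant window. It also has unit norm, so the inductive hypothesis applies. ∎

### B.3 Proof of Lemma A.3

**Choice of a layer.** By (8), a layer increases the width by at most one. It does so exactly when $P_ju=0$ and $P_j^\perp v=0$, where $u,v$ are the end coefficients of $\psi_j$. Since $\ell<L$, some layer does not increase the width. Let $j$ be the last such layer. Write $P=P_j$, and let $[\alpha,\beta]$, $u$ and $v$ refer to $\psi_j$.

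For $0\le a\le L$, define the vectors
$$\chi_a(s)=\rho\big(z^{-s}D_{a+1}^{-1}\cdots D_L^{-1}O\psi_L\big).$$
They satisfy
$$\chi_{a-1}(s)=P_a\chi_a(s+1)+P_a^\perp\chi_a(s).\tag{9}$$
Since $\rho$ annihilates $\mathcal T_\ell$, $\chi_L$ vanishes on the window of $\psi_L$. Each layer after $j$ extends the window by one at its upper end. So by (9), $\chi_a$ vanishes on the window of $\psi_a$ for all $a\ge j$. Set
$$u'=\chi_j(\alpha-1),\qquad v'=\chi_j(\beta+1),\qquad G=vv'^*-u'u^*,\qquad\gamma=\rho(zf).$$
Expanding $f=\psi_j^*D_{j+1}^{-1}\cdots D_L^{-1}O\psi_L$ in the coefficients of $\psi_j$ gives $u^*u'=\gamma$ and $v^*v'=\bar\gamma$. Therefore
$$\operatorname{tr}G=0,\qquad\operatorname{tr}G^2=2\gamma^2-2(v'^*u')(u^*v).\tag{10}$$

**First-order condition.** Vary only $P$, in the direction $X+X^*$ with $X=PXP^\perp$. Then
$$\dot\psi_j=(z-1)X\psi_j+(1-z^{-1})X^*\psi_j .$$
Its only coefficients outside $[\alpha,\beta]$ are $Xv$ at $\beta+1$ and $-X^*u$ at $\alpha-1$. Since $\dot f$ vanishes wherever $|f|=1$,
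$$\dot{\mathcal L}=r(\dot f)=\rho(\dot f)=2\operatorname{Re}\big(v'^*Xv-u'^*X^*u\big)=2\operatorname{Re}\operatorname{tr}(XG).\tag{11}$$
Stationarity gives $P^\perp GP=0$.

**Second-order condition.** Let $Y=P^\perp YP$. Call $Y$ *admissible* if $Yv=0$ in the case $P^\perp v=0$, and $Y^*u=0$ in the case $Pu=0$. For admissible $Y$, put
$$P(t)=e^{t(Y-Y^*)}Pe^{-t(Y-Y^*)} .$$
By (8), $(z^{-1}P(t)+P(t)^\perp)\psi_j$ has a constant window for small $t$. Lemma A.2 then gives a curve of parameters on which $P_j=P(t)$, while $\psi_j$ and all later layers stay fixed.

The loss is constant on this curve and the Hessian is positive semidefinite, so the velocity lies in the kernel of the Hessian. Hence the gradient along the curve is $O(t^2)$. Formula (11) holds along the curve with the same $G$, so $P(t)^\perp GP(t)=O(t^2)$. Differentiating with $\dot P=Y+Y^*$ and taking the $(P^\perp,P)$ block gives
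$$P^\perp GY=YGP\qquad\text{for all admissible }Y.\tag{12}$$

We claim that $\operatorname{tr}G^2=0$. By the choice of $j$, there are three cases.

1. *$Pu\ne0$ and $P^\perp v\ne0$.* Every $Y$ is admissible. By (12), the two diagonal blocks of $G$ are the same multiple of the identity. This multiple is zero because $\operatorname{tr}G=0$. As $G$ is block triangular, it is nilpotent.

2. *$Pu\ne0$ and $P^\perp v=0$.* The equation $P^\perp GP=0$ gives $P^\perp u'=0$, and hence $P^\perp G=0$. Then (12) says that $Yu'=0$ whenever $Yv=0$, so $u'\in\mathbb Cv$. Thus $G$ has rank at most one and trace zero.

3. *$Pu=0$ and $P^\perp v\ne0$.* Now $P^\perp GP=0$ gives $Pv'=0$, and hence $GP=0$. Then (12) says that $Y^*v'=0$ whenever $Y^*u=0$, so $v'\in\mathbb Cu$. Again $G$ has rank at most one and trace zero.

The claim follows, and (10) gives
$$\gamma^2=(v'^*u')(u^*v).\tag{13}$$

**Conclusion.** Suppose $\ell\ge1$. If $j=L$, then $u^*v=0$. If $j<L$, then (9) places $v'$ in the range of $P_{j+1}$ and $u'$ in its kernel, so $v'^*u'=0$. In both cases
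$$0=\gamma=\hat f(\ell)\,\rho(z^{\ell+1}),$$
and $\hat f(\ell)\ne0$.

Suppose $\ell=0$. Then $j=L$, the vector $u=v$ has unit norm, $u'=\rho(z)Ov$ and $v'=\overline{\rho(z)}\,Ov$. Equation (13) reads $f^2\rho(z)^2=\rho(z)^2$, and $f^2\ne1$.

In either case $\rho(z^{\ell+1})=0$. Since $\rho$ is real, it annihilates $\mathcal T_{\ell+1}$. ∎

### B.4 Proof of Lemma A.4

Let $N=\dim\langle g\rangle_\ell$. By (i) and (ii), the weights $r_ig(x_i)$ are not all zero and annihilate the real forms of degree $N-1$. Such forms interpolate arbitrary values at any $N$ inputs, so $g$ is nonzero at more than $N$ inputs. This proves injectivity. It also shows that, for fixed $\ell$ and $g$, the residuals satisfying (i) and (ii) lie in a subspace of dimension $n-N$.

Next fix the degree $k$ and the list of multiplicities $(m_a)$, which determine $\Delta=\Delta(f)$. The functions $f$ with these data form a semialgebraic set. We claim that its dimension is at most $\Delta$. This is clear for $k=0$, so let $k\ge1$.

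Along a smooth curve in this set, the number of distinct zeros of $1-f^2$ is constant. Each zero therefore keeps its multiplicity and moves smoothly. Differentiating shows that $\dot f$ vanishes to order at least $m_a-1$ at the $a$-th zero. The nonzero function $df/dx$ vanishes to the same orders, so $\sum_a(m_a-1)\le2k$. By Hermite interpolation, these conditions on $\dot f$ are independent. The tangent space of any smooth manifold in the set thus has dimension at most $\Delta$, which proves the claim.

For each $f$, there are finitely many choices of $\ell$, and finitely many choices of $g$ up to scaling. By (iii), each choice confines $r$ to a subspace of dimension at most $n-\Delta-1$. There are also finitely many multiplicity patterns. The pairs $(f,r)$ satisfying (i)–(iii) therefore form a semialgebraic set of dimension at most $n-1$. The set $\mathcal E$ is its image under the linear map $(f,r)\mapsto(f(x_i)-r_i)_i$. ∎
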